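# A Fixed Budget Suffices for Kernelized Online AUC Maximization

Claude

*Autonomous unpublished manuscript*

Hu et al. (2015) introduced Kernelized Online Imbalanced Learning (KOIL) and found experimentally that a fixed number of support vectors can give almost the same AUC as an unlimited number. Their regret bound does not explain this. It concerns a localized surrogate, and the budget adds a term linear in the stream length $T$. On imbalanced data, a guarantee should control the AUC itself and leave no residual that can swamp the minority class.

We prove such a guarantee for a new algorithm, the Budgeted Defensive Ranker (BDR). Fix a norm bound $B$ and a budget $N$ of at least a constant times $B^2$. For every normalized kernel and every adversarial stream with $T_{\min}$ minority examples, the scores that BDR issues satisfy, in expectation,

$$1-\mathrm{AUC}\le\left(\frac12+O\Big(\frac{B}{\sqrt N}\sqrt{\ln\frac{N}{B^2}}\Big)\right)\min_{\|f\|_{\mathcal H}\le B}\big(\text{mean pairwise hinge loss of }f\big)+\frac{O_{N,B}(\ln^9T)}{T_{\min}}.$$

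The budget does not depend on $T$, the dimension or the imbalance ratio. The constant $1/2$ is optimal even with an infinite budget. The term $B/\sqrt N$ is necessary, and no finite factor is possible when $N+1\le4B^2$. Under a kernel logistic model, the same algorithm comes within a factor arbitrarily close to one of the Bayes AUC risk.

The section **Main Theoretical Results** defines BDR and proves these statements. The section **Compared Algorithms** discusses earlier work and credits the borrowed ideas. The section **Pseudocodes** lists the algorithm.

# Main Theoretical Results

After fixing notation, we bound the forecast residuals under all weightings at once (Lemma 1) and control the sampling rates (Lemma 2). Lemma 3 combines the two. Lemmas 4 and 5 compare the learner's misranked pairs and the comparator's hinge loss with a single quantity $\Phi$. The upper bound, the lower bound and the Bayes bound follow.

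## Assumptions and Notation

Let $k$ be a kernel with $k(\mathbf x,\mathbf x)\le1$ and Reproducing Kernel Hilbert Space $\mathcal H$, and let $B\ge1$. The horizon $T$ is known. At trial $t\in[T]$, an adversary who has seen everything from earlier trials picks $(\mathbf x_t,y_t)$ with $y_t\in\{-1,+1\}$. The learner receives $\mathbf x_t$, issues a score $s_t$, and then sees $y_t$. Write $\bar y_t=(1+y_t)/2$, and let $I^+$ and $I^-$ index all positive and negative trials. With $\ell(s,s')=\mathbb I[s<s']+\frac12\mathbb I[s=s']$, define

$$M_T=\sum_{i\in I^+,\,j\in I^-}\ell(s_i,s_j),\qquad L_T(f)=\sum_{i\in I^+,\,j\in I^-}[1-f(\mathbf x_i)+f(\mathbf x_j)]_+,\tag{1}$$

and $L_T^*=\min_{\|f\|_{\mathcal H}\le B}L_T(f)$. The issued scores have $1-\mathrm{AUC}=M_T/(|I^+||I^-|)$. This is the prequential AUC (Brzezinski and Stefanowski 2017), taken over the whole stream.

A learner has *budget* $N$ if it sees instances only through kernel values among the current instance and at most $N$ stored ones. A discarded instance is lost. Scores must lie in a set of $J$ values fixed in advance. Some such restriction is needed, since a learner with unlimited precision reaches AUC $1$ by bisection (Byrne 2015, Example 5). BDR uses logarithmically many values, and our lower bounds allow any $J=o(T)$.

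BDR has a parameter $\delta\le\delta_0$, where $\delta_0\le1/2$ is a small absolute constant. In its analysis we assume

$$T\ge1/\delta,\qquad N\ge B^2\delta^{-2}\ln(1/\delta).$$

From here on, all constants in $O(\cdot)$ are absolute.

**Scores.** Let $\mathcal Q$ consist of the $q\in(0,1)$ with $q/(1-q)=(1+\delta)^j$ for an integer $|j|\le\lceil\ln T/\ln(1+\delta)\rceil$. Then $J=|\mathcal Q|=O(\delta^{-1}\ln T)$, and the largest odds lie in $[T,2T]$. BDR computes a forecast $p_t\in[0,1]$ and obtains $s_t$ by unbiased random rounding to the two neighboring points of $\mathcal Q$. A forecast beyond an extreme point is rounded to that point. Hence

$$(1-\delta)s_t-\tfrac1T\le p_t\le(1+\delta)s_t,\qquad(1-\delta)(1-s_t)-\tfrac1T\le1-p_t\le(1+\delta)(1-s_t).\tag{2}$$

Put $v(q)=q(1-q)$ and

$$r_t=\bar y_t-p_t,\qquad a_t=|\bar y_t-s_t|,\qquad v_t=v(s_t),\qquad w_t=a_t/v_t.$$

Thus $w_t$ is $1/s_t$ for a positive and $1/(1-s_t)$ for a negative, and

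$$(1-\delta)a_t-\tfrac1T\le|r_t|\le(1+\delta)a_t,\qquad v_t\le a_t,\qquad w_t\sqrt{v_t}\le\sqrt{2T}.\tag{3}$$

**Rates.** Define

$$\Gamma(p,q)=\min\{p,q\}-pq=\min\{p(1-q),\,q(1-p)\}.$$

This is the covariance of $\mathbb I[\xi\le p]$ and $\mathbb I[\xi\le q]$ for $\xi$ uniform on $[0,1]$, so it is positive semidefinite. Also $0\le\Gamma(p,q)\le v(p)$.

The allowed *rates* are $2^{-i}$ for $0\le i\le\lceil\log_2T\rceil$. For $q\in\mathcal Q$, let $g_t(q)$ be the smallest rate that is at least $\min\{1,G_t(q)/T\}$, where

$$G_t(q)=\sum_{u<t:\ g_u<1}w_u\,\frac{\Gamma(q,s_u)}{v(q)},\qquad g_u:=g_u(s_u).\tag{4}$$

Consequently,

$$Tg_t\le1+2G_t(s_t),\qquad\text{and}\qquad G_t(s_t)\le Tg_t\ \text{ if }g_t<1.\tag{5}$$

A *cell* is a pair (score, rate), and trial $t$ belongs to the cell $c_t=(s_t,g_t)$. Let $\mathcal C$ be the set of cells and $\varepsilon=\delta^2/|\mathcal C|$, so that $1/\varepsilon=O(\delta^{-3}\ln^2T)$.

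**Forecasts.** Let $\tilde k=(k+1)/2$. Its feature vectors $\psi_t=(k(\mathbf x_t,\cdot),1)/\sqrt2$ have norm at most one. BDR keeps one buffer $\mathcal K$ and a positive semidefinite matrix $S\in\mathbb R^{\mathcal C\times\mathcal C}$, initially zero. Put $A=S/\operatorname{tr}S+\varepsilon I$, omitting the first term if $S=0$, and

$$F_t(q)=\sum_{i\in\mathcal K}y_i\,A\big(c_i,(q,g_t(q))\big)\,\tilde k(\mathbf x_i,\mathbf x_t).\tag{6}$$

Let $\Lambda_t:[0,1]\to\mathbb R$ interpolate the values $g_t(q)F_t(q)$ linearly between the points of $\mathcal Q$ and be constant beyond the extreme ones. Take $p_t=0$ if $\Lambda_t(0)\le0$. Otherwise take $p_t=1$ if $\Lambda_t(1)\ge0$, and a zero of $\Lambda_t$ in the remaining case.

**Buffer updates.** BDR stores $(\mathbf x_t,y_t,c_t)$ with probability $\pi_t=g_t|r_t|$. Let $b_t$ indicate this event. Whatever the label, averaging over the coins of trial $t$ gives

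$$\mathbb E_t[b_ty_tF_t(s_t)]=r_t\Lambda_t(p_t)\le0.\tag{7}$$

Let $Y(c,c')=\sum y_iy_j\tilde k(\mathbf x_i,\mathbf x_j)$, summed over stored $i$ in cell $c$ and stored $j$ in cell $c'$. Let $D$ be the diagonal matrix that counts the stored examples in each cell. When $|\mathcal K|=N$, BDR sets

$$S\leftarrow[\,S+Y-D-\varepsilon NI\,]_+\tag{8}$$

and empties the buffer. Here $[\cdot]_+$ replaces negative eigenvalues by zero. The periods between these updates are *epochs*.

**Quantities for the analysis.** At the end of the run, define

$$\Phi=\sum_{t,u}\Gamma(s_t,s_u),\qquad H(q)=\sum_u\frac{\Gamma(q,s_u)}{v(q)}\le T,\qquad H_t=H(s_t),\tag{9}$$

so that $\Phi=\sum_tv_tH_t$. For a cell $c=(q_c,g_c)$, let $v_c=v(q_c)$ and $H_c=H(q_c)$, and let $n_c$ be its number of trials. Let $U_c$ and $V_c$ be the sums of $|r_t|$ over its positive and negative trials, and let $d_c=U_c-V_c=\sum_{t\in c}r_t$.

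The number $q_cU_c+(1-q_c)V_c$ lies between $U_c$ and $V_c$. Applying Eq. (3) to each of its terms gives

$$(1-\delta)n_cv_c-\frac{n_c}T-|d_c|\le\min\{U_c,V_c\},\qquad U_c+V_c\le3n_cv_c+|d_c|.\tag{10}$$

Call $c$ *mature* if $Tg_c\ge\delta H_c$, and *early* otherwise.

We also need a martingale fact. Let $X_t\ge0$ and $W_t$ be adapted and start at zero, with $0\le\Delta W_t\le1$ and $\mathbb E[\Delta X_t\mid\text{past}]\le\kappa\,\mathbb E[\Delta W_t\mid\text{past}]$. Then

$$\mathbb E\frac{X_n}{1+W_n}\le2\kappa\ln(1+n).\tag{11}$$

Indeed, the ratio increases by at most $\Delta X_t/(1+W_{t-1})$ at step $t$, and $\Delta W_t/(1+W_{t-1})\le2\ln\frac{1+W_t}{1+W_{t-1}}$.

## Proof of Lemma 1

The importance of a cell for the AUC is known only at the end, and the number of cells grows with $T$. The first lemma shows that one buffer serves all weightings of the cells simultaneously.

**Lemma 1.** *There is a random variable $\Xi\ge\varepsilon^{-2}$ with $\mathbb E\,\Xi=O(\varepsilon^{-4}\ln T)$ such that the following holds on every run. With $\Pi=\sum_t\pi_t$ and $\bar\Pi=\Pi+N\Xi$, every $\gamma:\mathcal C\to[-1/\delta,1/\delta]$ satisfies*

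$$\Big\|\sum_t\gamma(c_t)g_tr_t\psi_t\Big\|^2\le\frac{38}{N}\,\bar\Pi\Big(\bar\Pi+\sum_t\pi_t\gamma(c_t)^2\Big).\tag{12}$$

*Proof.* Matrix norms and inner products are Frobenius.

*Step 1: one epoch.* Condition on the start of an epoch, so that $A$ is fixed, and let $\Psi=\langle A,Y\rangle\ge0$. Write $F=F_t(s_t)$. Storing example $t$ increases $\Psi$ by at most $2y_tF+A(c_t,c_t)$, and increases $\langle A,D\rangle$ by $A(c_t,c_t)\le2$. By Eq. (7), $\langle A,Y-D\rangle$ is a supermartingale.

Next, $F^2\le2\Psi$ by the Cauchy-Schwarz inequality for the product kernel $A\cdot\tilde k$. Let $\Omega=\Psi+6(N-|\mathcal K|)$. Before a storage, $\Omega\ge\Psi+6$. After it, the new value satisfies $0\le\Omega'\le\Omega-4+2y_tF$. Hence

$$\Omega'^2\le(\Omega-4)^2+8\Psi+4(\Omega-4)y_tF\le\Omega^2+4(\Omega-4)y_tF,$$

so $\Omega^2$ is also a supermartingale. Stopping at the end of the epoch or at time $T$ gives

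$$\mathbb E\langle A,Y-D\rangle\le0,\qquad\mathbb E\Psi^2\le36N^2.$$

Let $P=Y-D-\varepsilon NI$. Since $\operatorname{tr}Y\ge0$ and $\operatorname{tr}D\le N$, we have $\langle S,P\rangle\le(\operatorname{tr}S)\langle A,Y-D\rangle$. Therefore $\mathbb E\langle S,P\rangle\le0$. Since $\|Y\|\le\operatorname{tr}Y\le\Psi/\varepsilon$, we also have $\|P\|\le\Psi/\varepsilon+2N$. It follows that

$$\mathbb E\|[S+P]_+\|^2\le\mathbb E\|S+P\|^2\le\|S\|^2+80N^2/\varepsilon^2.$$

*Step 2: all epochs.* There are $m=\lfloor\sum_tb_t/N\rfloor+1$ epochs, the last one incomplete. Let $S_m$ be the matrix obtained by applying Eq. (8) after the last one too. Because $[X]_+\succeq X$,

$$\sum_{j=1}^m(Y_j-D_j-\varepsilon NI)\preceq S_m.\tag{13}$$

By Eq. (11), indexed by epochs, $\Xi_1=\|S_m\|^2/(N^2(1+m))$ has mean $O(\varepsilon^{-2}\ln T)$.

*Step 3: sampling error.* With $\mathbf e_c$ the standard basis of $\mathbb R^{\mathcal C}$, let

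$$Z=\sum_t(b_t-\pi_t)y_t\psi_t\otimes\mathbf e_{c_t},\qquad z=\sum_t(b_t-\pi_t)\mathbf e_{c_t}.$$

Both are martingale sums whose increments have conditional variance at most $\pi_t$. By Eq. (11), $\Xi_2=(\|Z\|^2+\|z\|^2)/(1+\Pi)$ has mean $O(\ln T)$.

*Step 4: conclusion.* Set $\Xi=\varepsilon^{-2}(1+\Xi_1+\Xi_2)$. We obtain, in this order,

$$\|Z\|^2+\|z\|^2\le\frac{\varepsilon^2\bar\Pi^2}N,\qquad\sum_tb_t\le2\bar\Pi,\qquad Nm\le3\bar\Pi,\qquad\|S_m\|\le2\varepsilon\bar\Pi.$$

Since $\|\gamma\|_2^2\le1/\varepsilon$, Eq. (13) gives

$$\sum_j\gamma^\top Y_j\gamma\le\sum_tb_t\gamma(c_t)^2+Nm+\|S_m\|/\varepsilon\le\sum_t\pi_t\gamma(c_t)^2+6\bar\Pi.$$

The vector in Eq. (12) equals $\sum_tb_t\gamma(c_t)y_t\psi_t-Z\gamma$. The part of this sum from epoch $j$ has squared norm $\gamma^\top Y_j\gamma$. So the left side of Eq. (12) is at most $2m\sum_j\gamma^\top Y_j\gamma+2\bar\Pi^2/N$, which proves the claim. □

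**Note:** Eq. (12) holds on every run, so $\gamma$ may depend on the whole run. Below we write

$$\bar\Phi=\Phi+TN\Xi.$$

Since $\Xi\ge J/\delta^2$, both $T$ and $\sqrt{2JT\Phi}$ are at most $\delta\bar\Phi$.

## Proof of Lemma 2

Ideally trial $t$ would use the rate $H_t/T$, which depends on the future. We show that the actual rates are rarely much smaller, and that they are not too large in total.

**Lemma 2.** *For every $\theta\in[\delta,1]$,*

$$\sum_{t:\ Tg_t<\theta H_t}a_tH_t\le3\theta\bar\Phi.\tag{14}$$

*Moreover, $T\bar\Pi=O(\bar\Phi)$.*

*Proof.* For a set $\mathcal D$ of trials with $g_t<1$, put $\|\mathcal D\|^2=\sum_{t,u\in\mathcal D}w_tw_u\Gamma(s_t,s_u)$. We claim that

$$\sum_{t\in\mathcal D}a_tH_t\le\|\mathcal D\|\sqrt\Phi,\qquad\|\mathcal D\|^2\le2T\sum_{t\in\mathcal D}a_tg_t+\sqrt{2JT}\,\|\mathcal D\|.\tag{15}$$

The first inequality is Cauchy-Schwarz for $\Gamma$, because $a_tH_t=w_t\sum_u\Gamma(s_t,s_u)$.

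For the second, the off-diagonal terms of $\|\mathcal D\|^2$ sum to at most $2\sum_{t\in\mathcal D}a_tG_t(s_t)$, and Eq. (5) applies. By Eq. (3), the diagonal terms sum to at most $\sqrt{2T}\sum_q\sigma_q$, where $\sigma_q=\sum_{t\in\mathcal D,\,s_t=q}w_t\sqrt{v_t}$. Since $\Gamma\ge0$, we have $\sum_q\sigma_q^2\le\|\mathcal D\|^2$, and thus $\sum_q\sigma_q\le\sqrt J\|\mathcal D\|$. This proves the claim.

Take $\mathcal D=\{t:Tg_t<\theta H_t\}$, on which $g_t<1$ because $H_t\le T$. The two parts of Eq. (15) give $\|\mathcal D\|\le2\theta\sqrt\Phi+\sqrt{2JT}$. Using the first part again proves Eq. (14).

Now take $\mathcal D=\{t:g_t<1\}$. By Eq. (3), $\sum_ta_tg_t\le2\Pi+2$. Eq. (15) then gives $\|\mathcal D\|^2\le8T(\Pi+1)+2JT\le10T\bar\Pi$. Therefore

$$T\sum_tg_tv_t\le T+2\sum_tv_tG_t(s_t)\le T+2\sum_{u\in\mathcal D}a_uH_u\le T+2\sqrt{10T\bar\Pi\Phi}.$$

The three steps use Eq. (5), an exchange of summations in Eq. (4), and Eq. (15).

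By Eq. (10),

$$\Pi=\sum_cg_c(U_c+V_c)\le3\sum_tg_tv_t+\sum_cg_c|d_c|.$$

Apply Lemma 1 with $\gamma(c)=\operatorname{sgn}d_c$ and read off the constant coordinate of $\psi_t$. This gives $\sum_cg_c|d_c|\le\sqrt{152/N}\,\bar\Pi\le\bar\Pi/2$, since $N\ge608$ for small $\delta_0$. Hence

$$T\bar\Pi\le2TN\Xi+6T+12\sqrt{10T\bar\Pi\Phi},$$

and solving for $T\bar\Pi$ completes the proof. □

## Proof of Lemma 3

We can now weight the residuals by their final importance.

**Lemma 3.** *Let $\|f\|_{\mathcal H}\le B$. Let $h:\mathcal C\to\mathbb R$ satisfy $|h(c)|\le H_c$ and vanish on early cells. Then each of*

$$\Big|\sum_th(c_t)r_tf(\mathbf x_t)\Big|,\qquad B\sum_{c\text{ mature}}H_c|d_c|,\qquad\sum_cH_c|d_c|\tag{16}$$

*is $O(\delta\bar\Phi)$.*

*Proof.* Put $\gamma(c)=h(c)/(Tg_c)$, so that $|\gamma|\le1/\delta$. We bound

$$T\sum_t\pi_t\gamma(c_t)^2=\sum_t\frac{|r_t|\,h(c_t)^2}{Tg_t}.$$

Trials with $Tg_t\ge H_t$ contribute at most $T\Pi=O(\bar\Phi)$. Every other trial in a mature cell has $\theta H_t/2\le Tg_t<\theta H_t$ for one of the $O(\ln(1/\delta))$ values $\theta\in\{1,\frac12,\frac14,\ldots\}$ above $\delta$. By Eqs. (3) and (14), each value contributes at most $(3/\theta)\cdot3\theta\bar\Phi=9\bar\Phi$. Multiplying Eq. (12) by $T^2$ now gives

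$$\Big\|\sum_th(c_t)r_t\psi_t\Big\|=O\Big(\bar\Phi\sqrt{\ln(1/\delta)/N}\Big)=O(\delta\bar\Phi/B).$$

The inner product with $(f,0)$ yields the first bound. The constant coordinate, with $h(c)=H_c\operatorname{sgn}d_c$ on mature cells, yields the second. For the third, early cells add at most $(1+\delta)3\delta\bar\Phi$, by Eq. (3) and Eq. (14) with $\theta=\delta$. □

## Proof of Lemma 4

The next lemma bounds the number of misranked pairs.

**Lemma 4.** $M_T\le\Phi/2+O(\delta\bar\Phi)$.

*Proof.* Substitute $\bar y_t=p_t+r_t$ into $M_T=\sum_{t,u}\bar y_t(1-\bar y_u)\ell(s_t,s_u)$, and use $\ell(s,s')+\ell(s',s)=1$. This gives the identity

$$M_T=\sum_{t,u}p_t(1-p_u)\ell(s_t,s_u)+\sum_tr_t\,\chi(s_t)-\frac12\Big(\sum_tr_t\Big)^2,\tag{17}$$

where $\chi(q)=\sum_u\big[(1-p_u)\ell(q,s_u)-p_u\ell(s_u,q)\big]$.

If $\ell(s_t,s_u)>0$, then $s_t(1-s_u)=\Gamma(s_t,s_u)$. By Eq. (2) and symmetry, the first sum is at most $(1+\delta)^2\Phi/2$.

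The ratio $\Gamma(q,s_u)/v(q)$ is at least $1-s_u$ when $s_u\ge q$, and at least $s_u$ when $s_u\le q$. Thus $|\chi(q)|\le(1+\delta)H(q)$. The second sum is therefore at most $(1+\delta)\sum_cH_c|d_c|$, and Lemma 3 applies. The last term is nonpositive. □

## Proof of Lemma 5

We show that every comparator pays almost $\Phi$, by constructing weights on the pairs under which its values nearly cancel.

**Lemma 5.** *If $\|f\|_{\mathcal H}\le B$, then $\Phi\le(1+\delta)^2L_T(f)+O(\delta\bar\Phi)$.*

*Proof.* Let $\nu_c=\min\{n_c,U_c/v_c,V_c/v_c\}$ for mature cells and $\nu_c=0$ for early cells. Define

$$\Phi'=\sum_{c,c'}\nu_c\nu_{c'}\Gamma(q_c,q_{c'}),\qquad H'_c=\sum_{c'}\nu_{c'}\frac{\Gamma(q_c,q_{c'})}{v_c}\in[0,H_c].$$

Then

$$\Phi-\Phi'\le2\sum_c(n_c-\nu_c)v_cH_c\le2\Big(\delta\Phi+T+\sum_cH_c|d_c|+3\delta\bar\Phi\Big)=O(\delta\bar\Phi).\tag{18}$$

The first step uses $0\le\nu_c\le n_c$. The second uses Eq. (10) on mature cells, and $v_t\le a_t$ with Eq. (14) on early cells.

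For a trial $t$ in a cell with $\nu_c>0$, put $\alpha_t=\nu_c|r_t|/U_c$ if it is positive and $\alpha_t=\nu_c|r_t|/V_c$ if it is negative. Put $\alpha_t=0$ in all other cells. Within cell $c$, each class has total weight $\nu_c$. Also $\alpha_t\le|r_t|/v_t\le(1+\delta)w_t$. So for $i\in I^+$ and $j\in I^-$,

$$0\le\alpha_i\alpha_j\Gamma(s_i,s_j)\le(1+\delta)^2\frac{\Gamma(s_i,s_j)}{s_i(1-s_j)}\le(1+\delta)^2.$$

It follows that

$$\begin{aligned}(1+\delta)^2L_T(f)&\ge\sum_{i\in I^+,\,j\in I^-}\alpha_i\alpha_j\Gamma(s_i,s_j)\big(1-f(\mathbf x_i)+f(\mathbf x_j)\big)\\&=\Phi'-\sum_cH'_c\,v_c\sum_{t\in c}y_t\alpha_tf(\mathbf x_t).\end{aligned}\tag{19}$$

For $\nu_c>0$, let $\lambda_c=v_c\nu_c/U_c\le1$ and $\lambda'_c=v_c\nu_c/V_c$. Set both to zero otherwise. Then

$$v_c\sum_{t\in c}y_t\alpha_tf(\mathbf x_t)=\lambda_c\sum_{t\in c}r_tf(\mathbf x_t)+(\lambda_c-\lambda'_c)\sum_{t\in c\cap I^-}|r_t|f(\mathbf x_t).$$

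Since $|f|\le B$ and $|\lambda_c-\lambda'_c|V_c=\lambda_c|d_c|$, the last term is at most $B|d_c|$. It vanishes on early cells. Lemma 3 with $h(c)=H'_c\lambda_c$ now shows that the sum subtracted in Eq. (19) is $O(\delta\bar\Phi)$. Together with Eq. (18), this proves the lemma. □

## Proof of Theorem 1

**Theorem 1.** *Let $B\ge1$, $\delta\le\delta_0$, $T\ge1/\delta$ and $N\ge B^2\delta^{-2}\ln(1/\delta)$. For every kernel with $k(\mathbf x,\mathbf x)\le1$ and every adversary, BDR with budget $N$ satisfies*

$$M_T\le\Big(\frac12+O(\delta)\Big)L_T^*+R_T,\qquad R_T\ge0,\qquad\mathbb ER_T=O(NT\delta^{-12}\ln^9T).\tag{20}$$

*Proof.* Lemma 5 holds for all $f$ on every run, so $\Phi\le(1+\delta)^2L_T^*+O(\delta\bar\Phi)$. For small $\delta_0$ this implies $\bar\Phi=O(L_T^*+TN\Xi)$. Lemma 4 then gives the first inequality with $R_T=O(\delta TN\Xi)$. By Lemma 1, $\mathbb E\,\Xi=O(\delta^{-12}\ln^9T)$. □

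**Remarks.** To obtain the opening display, take $\delta=(B/\sqrt N)\sqrt{\ln(N/B^2)}$ and divide by $|I^+||I^-|\ge TT_{\min}/2$.

A small constant $\delta$ makes the leading factor less than one. Thus $O(B^2)$ support vectors bring the AUC risk down to the best pairwise hinge risk, up to a remainder that vanishes once the minority class outgrows $\ln^9T$.

A convex surrogate $\phi\ge0$ with $\phi(0)=1$ and $\phi'(0)=-\kappa<0$ satisfies $\phi(u)\ge[1-\kappa u]_+$. After rescaling $B$, the theorem therefore also covers the pairwise square, squared hinge, exponential and normalized logistic losses.

## Proof of Theorem 2

We now show that the constant and the budget are nearly optimal, even for learners with unlimited time and unlimited numerical memory.

**Theorem 2.** *Consider any learner with budget $N$ and $J$ score values, and the linear kernel on unit vectors of sufficiently large dimension.*

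*(a) Some adversary forces*

$$\mathbb EM_T\ge\frac{T^2}8-T\sqrt{JT},\qquad L_T^*\le\Big[1-\frac{2B}{\sqrt{N+1}}\Big]_+\frac{T^2}4.\tag{21}$$

*For an infinite budget, this holds with the bracket replaced by $1$.*

*(b) If $N\le\lfloor B^2\rfloor/2$, some i.i.d. stream has $L_T^*=0$ and $\mathbb EM_T\ge T^2/32-T\sqrt{JT}$.*

*Proof.* Let $\eta_t$ be the probability that $y_t=+1$, given the earlier trials, the kernel values seen at trial $t$, and $s_t$. Use the identity (17) with $\eta_t$ in place of $p_t$. By symmetrization, its first sum is at least $\frac12\sum_{t,u}\Gamma(\eta_t,\eta_u)$.

The $J$ martingales $\sum_t\mathbb I[s_t=q](\bar y_t-\eta_t)$ have total variance at most $T/4$, and $|\chi|\le T$. So the second sum has mean absolute value at most $T\sqrt{JT}/2$. The subtracted term has mean at most $T/8$. Hence

$$\mathbb EM_T\ge\frac12\,\mathbb E\sum_{t,u}\Gamma(\eta_t,\eta_u)-T\sqrt{JT}.\tag{22}$$

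(a) Fix a unit vector $\mathbf u\in\mathbb R^{N+2}$ and draw the labels as fair coins. The adversary chooses a unit vector $\mathbf x_t$ orthogonal to all stored instances, with $\langle\mathbf u,\mathbf x_t\rangle=y_t/\sqrt{N+1}$.

This is possible by induction. The stored instances are orthonormal, and the projection of $\mathbf u$ on their span has squared norm at most $N/(N+1)$. Their orthogonal complement has dimension at least two, and the projection of $\mathbf u$ on it has norm at least $1/\sqrt{N+1}$.

The kernel values reveal nothing about $y_t$, so $\eta_t=1/2$ and Eq. (22) gives the first bound. The function $B\langle\mathbf u,\cdot\rangle$ gives the second. For an infinite budget, repeat one instance with fair labels.

(b) Let $n=\lfloor B^2\rfloor$. Draw uniformly from $2n$ orthonormal vectors, of which $n$ are positive. The sum of the positive vectors has norm at most $B$ and zero loss. With probability at least $3/4$, the new vector equals no stored one, and then $\eta_t\in[1/3,2/3]$. Any two such trials have $\Gamma\ge1/9$. By Jensen's inequality, the first term of Eq. (22) is at least $\frac1{18}(3T/4)^2=T^2/32$. □

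**Remarks.** Let $\rho(N,B)$ be the infimum of the factors $\rho$ for which budget $N$ and $J=o(T)$ allow $\mathbb EM_T\le\rho\,\mathbb EL_T^*+o(T^2)$, for all kernels and adversaries. By Theorem 2, $\rho(N,B)=\infty$ when $N+1\le4B^2$. When $N/B^2$ exceeds an absolute constant, the two theorems give

$$\frac12+\frac B{\sqrt{N+1}}\;\le\;\rho(N,B)\;\le\;\frac12+O\Big(\frac B{\sqrt N}\sqrt{\ln\frac N{B^2}}\Big).\tag{23}$$

We do not know whether the logarithm is needed. The adversary in (a) watches the buffer. For streams fixed in advance, we have shown only that the constant $1/2$ and the order $B^2$ are optimal. The exponents in the remainder $R_T$ are not optimized.

## Proof of Theorem 3

Theorem 1 assumes nothing about the labels. When they follow a kernel logistic model, BDR competes with the best possible AUC. The intercept, which sets the imbalance, is unrestricted.

**Theorem 3.** *Keep the parameters of Theorem 1. Fix any instances, and let the labels be independent with $\Pr(y_t=+1)=\eta_t$, where $\operatorname{logit}\eta_t=f^*(\mathbf x_t)+\beta$, $\|f^*\|_{\mathcal H}\le B$ and $\beta\in\mathbb R$. Let $M_T^*$ be the expected value of $M_T$ for the Bayes scores $\eta_t$. Then BDR satisfies*

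$$\mathbb EM_T\le\big(1+O(\sqrt\delta)\big)M_T^*+O(NT\delta^{-12}\ln^9T).\tag{24}$$

*Proof.* Let $\Phi^*=\sum_{t,u}\Gamma(\eta_t,\eta_u)$. Its off-diagonal part is $2M_T^*$, so $\Phi^*\le2M_T^*+T/4$.

Put $\tau_t=\operatorname{logit}\eta_t-\operatorname{logit}s_t$ and $\zeta_t=\min\{1,|\tau_t|\}$. We have $\eta_t\ge e^{-|\tau_t|}s_t$ and $1-\eta_t\ge e^{-|\tau_t|}(1-s_t)$. Therefore $\Gamma(\eta_t,\eta_u)\ge(1-\zeta_t-\zeta_u)\Gamma(s_t,s_u)$, and

$$\Phi-\Phi^*\le2\sum_tv_tH_t\zeta_t\le2\Big(\Phi\sum_tv_tH_t\zeta_t^2\Big)^{1/2}.\tag{25}$$

In the last sum, early cells contribute at most $3\delta\bar\Phi$. The two extreme scores have $v_t\le1/T$ and contribute at most $T$. Let $\mathcal M$ be the set of remaining trials. On $\mathcal M$, we have $|\operatorname{logit}p_t-\operatorname{logit}s_t|\le\delta$.

Let $\beta(q)$ be $\beta-\operatorname{logit}q$ clipped to $[-B-1,B+1]$, and put $\tau'_t=f^*(\mathbf x_t)+\beta(s_t)$. Then $\tau'_t$ has the sign of $\tau_t$, $\min\{1,|\tau'_t|\}=\zeta_t$, and $|\tau'_t|\le3B$. For $t\in\mathcal M$,

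$$(\eta_t-p_t)\tau'_t\ge v_t\big(\zeta_t^2/6-18\delta^2\big).\tag{26}$$

To see this, note that within distance one of $\operatorname{logit}s_t$, the logistic function has slope between $v_t/e$ and $ev_t$. If $\zeta_t\ge2\delta$, then $\eta_t-p_t$ has the sign of $\tau_t$ and size at least $v_t\zeta_t/(2e)$. Otherwise $|\eta_t-p_t|\le3e\delta v_t$ and $|\tau'_t|<2\delta$.

Let $\mu_c=\sum_{t\in c}(\bar y_t-\eta_t)\tau'_t$. Since $\eta_t-p_t=r_t-(\bar y_t-\eta_t)$ and $\mathcal M$ is a union of mature cells, the first two bounds of Lemma 3 give

$$\sum_{t\in\mathcal M}H_t(\eta_t-p_t)\tau'_t\le O(\delta\bar\Phi)+\sum_cH_c|\mu_c|.$$

Given the past and $s_t$, the variable $\bar y_t-\eta_t$ has mean zero and variance at most $\mathbb Er_t^2\le\mathbb E|r_t|$. By Eq. (11), $\Xi_3=\sum_c\mu_c^2/(1+U_c+V_c)$ has mean $O(B^2|\mathcal C|\ln T)$. By Eq. (10) and Lemma 3, $\sum_cH_c(1+U_c+V_c)=O(\bar\Phi)$. Using $H_c\le T$ and Cauchy-Schwarz,

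$$\sum_cH_c|\mu_c|=O\Big(\sqrt{T\Xi_3\bar\Phi}\Big)=O\big(\delta\bar\Phi+T\Xi_3/\delta\big).$$

Eqs. (25) and (26) now give $\Phi-\Phi^*\le O(\sqrt\delta)(\bar\Phi+T\Xi_3/\delta^2)$. For small $\delta_0$, this rearranges to

$$\Phi\le(1+O(\sqrt\delta))\Phi^*+O(TN\Xi+T\Xi_3/\delta^2).$$

Apply Lemma 4 and take expectations. □

# Compared Algorithms

We know of no earlier bound of the form (20) for the AUC with a budget independent of $T$. The closest results are the following.

- **KOIL** (Hu et al. 2015) poses the problem. Eq. (24) of its appendix adds a term linear in $T$, which vanishes only if each removed support vector coincides in feature space with the one that compensates for it.
- **Buffered pairwise learning** (Zhao et al. 2011; Kar et al. 2013) compares each example with a sample of the past. For general convex losses, the bounds of Kar et al. keep an additive residual of order at least $N^{-1/2}$ per pair, however small the comparator's loss. Their buffer limits the comparisons but does not limit the kernel expansion.
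- **Recent kernelized methods** bound surrogate regret, either with a number of random features that grows with $T$ (AlQuabeh, de Vazelhes, and Gu 2024) or for a second-order surrogate (Luo, Cheng, and Zhang 2025).
- **Budget perceptrons** (Cavallanti, Cesa-Bianchi, and Gentile 2007; Dekel, Shalev-Shwartz, and Singer 2008; Liao et al. 2024) have multiplicative bounds for classification. The last attains the factor $1+O(B/\sqrt N)$ and also discards support vectors in bulk. A single classifier does not give Theorem 1: if a fraction $a$ of each class is indistinguishable, a two-valued score has AUC risk of order $a$, while the pairwise hinge risk can be $a^2$. Theorem 2 adapts the orthogonal construction of Dekel et al.
- **Univariate losses** (Kotłowski, Dembczyński, and Hüllermeier 2011; Agarwal 2014) bound excess AUC risk additively by excess loss over the Bayes predictor, for i.i.d. data. Theorem 3 is multiplicative and holds on a fixed budget.
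- **Defensive forecasting** (Vovk, Takemura, and Shafer 2005; Vovk 2007; Dwork et al. 2024) supplies the root-finding rule behind Eq. (7). Its kernel versions store the entire stream. Rounding a continuous forecast follows Kakade and Foster (2008).
- **Multicalibration** (Hébert-Johnson et al. 2018) is the type of property proved in Lemma 3. Lemma 5 is a pairwise, relative-error counterpart of the omniprediction argument of Gopalan et al. (2022).
- **Approachability** (Blackwell 1956) underlies Eq. (8), with the clipping used in regret matching+ (Tammelin 2014). Eq. (17) is a form of the classical rank-sum identity.

The new ingredients are the learned kernel $A$ on cells, which lets one buffer serve all of them, and the rates of Eq. (4), which make the cost of the budget proportional to $\Phi$.

**Remarks.** The pairwise papers above use a different protocol, in which the current function re-scores earlier examples. No analogue of Theorem 1 holds there for functions computed from the stored kernel values.

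To see this, take orthonormal $\mathbf e_i,\mathbf e'_i$ for $i\le2N$, and a further orthonormal vector $\boldsymbol\xi_t$ for each trial. Present $T/2$ negatives $(\mathbf e_i+\mathbf e'_i+\boldsymbol\xi_t)/\sqrt3$, split evenly over $i$. Then present $T/2$ positives $(\mathbf e_j+\sqrt2\,\boldsymbol\xi_t)/\sqrt3$ for one uniformly random $j$. The comparator $\sqrt3(\mathbf e_j-\mathbf e'_j)$ has zero loss.

With probability at least $1/2$, no negative of group $j$ has been kept. These negatives then have the same kernel values with the buffer as each new positive, so they tie with it. The expected misranking count is at least $T^2/(32N)$. A residual is therefore unavoidable when the past is re-scored, even on separable data.

# Pseudocodes

Each trial uses at most $N$ kernel evaluations and $O(N+|\mathcal C|^2)$ arithmetic operations. Each epoch adds one eigendecomposition of order $|\mathcal C|=O(\delta^{-1}\ln^2T)$. Besides the buffer, BDR keeps $O(|\mathcal C|^2)$ numbers.

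**Algorithm 1** Budgeted Defensive Ranker (BDR)

1. **Input:** budget $N$, accuracy $\delta$, horizon $T$.
2. **Initialize** $\mathcal K=\emptyset$, $S=Y=D=0$, $A=\varepsilon I$, and $G(q)=0$ for $q\in\mathcal Q$.
3. **For** $t=1,\ldots,T$:
   - Receive $\mathbf x_t$. Compute $g_t(q)$ and $F_t(q)$ for all $q\in\mathcal Q$.
   - Set $p_t=0$ if $\Lambda_t(0)\le0$; else $p_t=1$ if $\Lambda_t(1)\ge0$; else solve $\Lambda_t(p_t)=0$.
   - Round $p_t$ randomly to $s_t\in\mathcal Q$. Issue $s_t$ and receive $y_t$.
   - If $g_t(s_t)<1$, add $w_t\Gamma(q,s_t)/v(q)$ to $G(q)$ for all $q$.
   - With probability $g_t(s_t)|\bar y_t-p_t|$, call UpdateBuffer.

**Algorithm 2** UpdateBuffer

1. Add $(\mathbf x_t,y_t,c_t)$ to $\mathcal K$. Update $Y$ and $D$ from the kernel values of this trial.
2. **If** $|\mathcal K|=N$:
   - Update $S$ by Eq. (8) and recompute $A$.
   - Set $\mathcal K=\emptyset$ and $Y=D=0$.
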